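# A Short Correctness Proof for Strategy Synthesis on Sound Interval Abstractions of Switched Stochastic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the correctness theorem of Jackson, Laurenti, Frew and Lahijanian for switched stochastic systems with LTL$_f$ specifications. The theorem bounds the satisfaction probability of a strategy computed on an interval Markov decision process (IMDP), and its distance from the optimum. It needs the IMDP to be *sound*, meaning that its intervals contain the true transition probabilities. We show that under any switching strategy, the law of the sequence of visited cells, stopped on leaving the domain, is an average of path laws of a sound IMDP. All the bounds follow from this identity, without automata or dynamic programming. We also derive intervals from Gaussian process regression that are sound with prescribed confidence, given a kernel norm bound and sub-Gaussian noise. Two examples show that the theorem fails if soundness is replaced by the interval formulas printed in the original paper.

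## 1 Introduction

A switched stochastic system is controlled by choosing one of finitely many noisy dynamics at each step. A common design method divides the state space into cells, bounds the probabilities of moving between cells, and optimizes over the resulting *interval Markov decision process* (IMDP). Jackson et al. [1] apply this method to partially-known dynamics, using *Gaussian process* (GP) regression and *linear temporal logic over finite traces* (LTL$_f$). Their main result [1, Theorem 2] transfers the IMDP guarantees to the system and bounds the loss relative to the best switching strategy.

That result is presented as a consequence of one-step bounds, but the passage to whole paths is not written out. It needs an argument: the cell sequence is not Markov, the horizon is unbounded, and a competing strategy may use the exact states, which the IMDP cannot see.

Existing arguments for such transfers are mainly of two kinds. The first uses dynamic programming [2, 3, 4]. For LTL$_f$, it translates the formula into an automaton, forms products with the system and the abstraction, identifies the probabilities with iterates of Bellman operators, and compares the iterates. Work [4, Proposition 1] summarizes this route for finite horizons; an unbounded horizon also needs a convergence argument. The second kind compares path laws [5] or uses simulation relations. In particular, work [6, Theorem 2] obtains a lower bound for refined Markov policies from couplings. That theorem does not bound the optimum over history-dependent strategies.

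The closest idea to ours is to sample a transition in two stages, first the cell and then the point inside it. This underlies the interval abstraction of [7]. It is used in the proof sketch of [8, Theorem 1], together with an intermediate model and a weak simulation, and the same conditioned kernels appear in [9, Appendix C.1]. We combine it with Kuhn's device of making all random choices before a game starts [10].

This work draws in advance one representative point for every finite IMDP path. Once drawn, these points define a deterministic IMDP strategy and a feasible adversary. A single cancellation shows that averaging over the points recovers the law of the system's cell sequence (Lemma 2). The theorem follows because an average lies between an infimum and a supremum. Thus one computation gives the lower bound, the upper bound and the optimality gap over an unbounded horizon. It uses no automaton, product model, value function, horizon limit or simulation relation.

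One point about the statement matters. Work [1] specifies its abstraction by the soundness inequalities [1, (5)–(6)], and we prove its theorem in full for every such abstraction (Theorem 2). It also offers formulas [1, (9)–(10)] intended to ensure those inequalities. They do not always do so, and the theorem is false if read as an unconditional claim about them (Section 6). We therefore prove corrected formulas, and the regression bound behind them. Under a kernel norm bound and sub-Gaussian noise, they give the same conclusions with any prescribed confidence below one (Corollary 1). No result of [1] is used.

## 2 Problem Formulation

Let $U$ be a finite set of modes, and consider

$$x_{k+1}=f_{u_k}(x_k)+g_{u_k}(x_k)+v_k,\qquad x_k\in\mathbb R^n,\quad u_k\in U. \tag{1}$$

The maps $f_u$ are known, the maps $g_u$ are unknown, and all are continuous. The $v_k$ are independent copies of a random vector $v$. The transition kernel is $T^u(C\mid x)=P[f_u(x)+g_u(x)+v\in C]$.

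A *switching strategy* $\pi_{\mathbf x}$ is a Borel map from finite paths $x_0u_0x_1\cdots x_k$ to $U$. With an initial state $x$, it defines a law $P_x^{\pi_{\mathbf x}}$ on infinite paths by the Ionescu-Tulcea theorem.

Fix a compact set $X\subset\mathbb R^n$ and finitely many closed regions of interest in $X$. The label $L(x)$ records which regions contain $x$. A path $\omega$ satisfies an LTL$_f$ formula $\varphi$, written $\omega\models\varphi$, if some finite prefix stays in $X$ and has its label sequence in the language of $\varphi$. The proof uses nothing else about the logic.

What happens after the first exit from $X$ does not affect satisfaction. We therefore stop the process there: from now on, $T^u(\cdot\mid x)$ is the point mass at $x$ whenever $x\notin X$.

**Problem 1.** Find a switching strategy and, for each $x\in X$, bound its satisfaction probability and the distance of that probability from

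$$p^*(x)=\sup_{\pi_{\mathbf x}}P_x^{\pi_{\mathbf x}}[\omega\models\varphi].$$

Information about $g_u$ comes from a dataset $D$ of $m$ samples

$$\mathsf x_j^+=f_{\mathsf u_j}(\mathsf x_j)+g_{\mathsf u_j}(\mathsf x_j)+w_j .$$

Each $w_j$ is a copy of $v$, independent of the inputs $(\mathsf x_l,\mathsf u_l)_{l\le j}$ and earlier noises taken together. Inputs may thus be chosen adaptively. The controlled process uses fresh noise. We write $P_D$ for probability over the data.

The next assumption is needed only for learning.

**Assumption 1.** There is a Borel positive semidefinite kernel $\kappa$ on $X$, with reproducing kernel Hilbert space $\mathcal H$, such that each component of $g_u$, restricted to $X$, lies in $\mathcal H$ and satisfies $\|g_u^{(i)}\|_{\mathcal H}\le B_i$. The noise is $\theta$-sub-Gaussian for some $\theta>0$, that is, $E\,e^{tv^{(i)}}\le e^{t^2\theta^2/2}$ for all $i$ and real $t$.

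*Overview of the Approach.* Section 4 defines soundness and shows how to obtain it from data. Section 5 proves the main theorem from soundness alone, and can be read without Sections 3.1 and 4.2.

## 3 Preliminaries

### 3.1 Gaussian Process Regression

Fix a mode $u$, a component $i$ and a regularization parameter $\lambda>0$. Write $\kappa_x=\kappa(x,\cdot)$. Set $\phi_j=\kappa_{\mathsf x_j}$ if $\mathsf u_j=u$ and $\mathsf x_j\in X$. Otherwise set $\phi_j=0$, which discards the sample. Define $\Phi:\mathcal H\to\mathbb R^m$ by $(\Phi\psi)_j=\langle\phi_j,\psi\rangle$, and let

$$K_u=\Phi\Phi^*,\qquad V=\Phi^*\Phi+\lambda I,\qquad Y_j=\big(\mathsf x_j^+-f_{\mathsf u_j}(\mathsf x_j)\big)^{(i)}.$$

Since $\Phi^*(K_u+\lambda I)^{-1}=V^{-1}\Phi^*$, the usual posterior mean and variance are

$$
\begin{aligned}
\hat g_u^{(i)}&=\Phi^*(K_u+\lambda I)^{-1}Y=V^{-1}\Phi^*Y,\\
\sigma_u^2(x)&=\kappa(x,x)-(\Phi\kappa_x)^\top(K_u+\lambda I)^{-1}\Phi\kappa_x=\lambda\langle\kappa_x,V^{-1}\kappa_x\rangle .
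\end{aligned}\tag{2}
$$

### 3.2 Interval Markov Decision Processes

An IMDP $\mathcal I$ has a finite state set $Q$, the action set $U$, and bounds $\check P,\hat P:Q\times U\times Q\to[0,1]$. A finite path is a sequence $h=q_0u_0q_1\cdots q_k$. We allow all such sequences, since including impossible ones changes no probability.

A *strategy* $\pi$ assigns an action to each finite path. An *adversary* $\xi$ assigns to each path $h$ ending in $q$, and each action $u$, a distribution on $Q$ with

$$\check P(q,u,q')\le\xi(h,u)(q')\le\hat P(q,u,q')\quad\text{for all }q'.$$

As in [1], both may depend on the whole path. They define a law $P_{q_0}^{\pi,\xi}$ on infinite paths. Let $[h]$ be the set of infinite paths beginning with $h$, and let $h_j=q_0u_0\cdots q_j$. Then

$$P_{q_0}^{\pi,\xi}[h]=\prod_{j<k}\mathbf 1[\pi(h_j)=u_j]\;\xi(h_j,u_j)(q_{j+1}). \tag{3}$$

## 4 IMDP Abstraction

### 4.1 States and Actions

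Partition $X$ into finitely many nonempty Borel cells on which $L$ is constant. The states of $\mathcal I$ are these cells and the absorbing state $q_{\rm out}=\mathbb R^n\setminus X$. Its actions are the modes.

Let $z(x)$ be the state containing $x$, and apply $z$ to paths state by state, keeping the actions. Let $F_\varphi$ be the set of IMDP paths with a prefix that avoids $q_{\rm out}$ and has its label sequence in the language of $\varphi$. This is a countable union of sets $[h]$, and

$$\omega\models\varphi\iff z(\omega)\in F_\varphi. \tag{4}$$

**Definition 1 (Soundness).** The abstraction is *sound* if

$$\check P(q,u,q')\le T^u(q'\mid x)\le\hat P(q,u,q')\qquad\text{for all }q,q'\in Q,\ u\in U,\ x\in q. \tag{5}$$

For cells of $X$, this is the requirement [1, (5)–(6)]. For $q=q_{\rm out}$, it holds because the process is stopped.

### 4.2 Transition Probability Bounds

#### 4.2.1 Regression Error

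The following bound is known [11]; see also [12, Theorem 2]. We include the standard method-of-mixtures proof, using a Cholesky factor to keep the integral finite-dimensional.

**Lemma 1.** Let Assumption 1 hold, let $\delta\in(0,1)$, and set

$$\beta_{u,i}=B_i+\frac{\theta}{\sqrt\lambda}\sqrt{\log\det(I+K_u/\lambda)+2\log(n|U|/\delta)}.$$

With $P_D$-probability at least $1-\delta$, we have $|\hat g_u^{(i)}(x)-g_u^{(i)}(x)|\le\beta_{u,i}\,\sigma_u(x)$ for all $u$, $i$ and $x\in X$.

*Proof.* Fix $u,i$, drop these indices, and put $w=(w_j^{(i)})_{j\le m}$. By (2), $\hat g-g=V^{-1}(\Phi^*w-\lambda g)$. The Cauchy–Schwarz inequality for $\langle\cdot,V^{-1}\cdot\rangle$ and the bound $V\succeq\lambda I$ give

$$|\hat g(x)-g(x)|\le\sigma(x)\big(B+\sqrt{S/\lambda}\big),\qquad S=w^\top K(K+\lambda I)^{-1}w.$$

Write $K/\lambda=MM^\top$, where $M$ is the lower triangular Cholesky factor, with a zero column at each zero pivot. Row $j$ of $M$ depends only on the first $j$ inputs. For fixed $\zeta\in\mathbb R^m$, applying the sub-Gaussian bound conditionally for $j=m,\dots,1$ therefore gives

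$$E_D\exp\big(w^\top M\zeta/\theta-\|M\zeta\|^2/2\big)\le1.$$

Integrate over a standard Gaussian $\zeta$ and complete the square. Since $M(I+M^\top M)^{-1}M^\top=K(K+\lambda I)^{-1}$, the result is

$$E_D\big[\det(I+K/\lambda)^{-1/2}\,e^{S/(2\theta^2)}\big]\le1.$$

By Markov's inequality, $S\le\theta^2\big(\log\det(I+K/\lambda)+2\log(n|U|/\delta)\big)$ except with probability at most $\delta/(n|U|)$. A union bound over $u,i$ finishes the proof. ∎

#### 4.2.2 Transitions

We use the idea of [1] of enlarging sets by the regression error and the noise. Absolute values and inequalities between vectors are componentwise.

**Theorem 1.** Fix a cell $q\subseteq X$, a mode $u$ and a state $q'\in Q$. Let $\epsilon,\eta\in[0,\infty]^n$ and $0\le a\le P[|v|\le\eta]$, and put

$$W=\{f_u(x)+\hat g_u(x)+d:\ x\in q,\ d\in\mathbb R^n,\ |d|\le\epsilon+\eta\}.$$

If $|g_u-\hat g_u|\le\epsilon$ on $q$, then for all $x\in q$,

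$$a\,\mathbf 1[W\subseteq q']\ \le\ T^u(q'\mid x)\ \le\ 1-a\,\mathbf 1[W\cap q'=\emptyset]. \tag{6}$$

*Proof.* When $|v|\le\eta$, the successor of $x$ lies in $W$. Hence $T^u(C\mid x)\ge a$ for every Borel set $C\supseteq W$. Apply this to $q'$ or its complement, whenever that set contains $W$. ∎

The theorem includes $q'=q_{\rm out}$. The parameters may depend on $(q,u,q')$ and on the data, and the noise components need not be independent.

## 5 Strategy Synthesis

### 5.1 Near-optimal Robust Strategy

Work [1] chooses an IMDP strategy $\pi^\varepsilon$ that maximizes the worst-case probability of $F_\varphi$. It then runs the switching strategy $\pi_{\mathbf x}^\varepsilon=\pi^\varepsilon\circ z$. The reported quantities are

$$\check p(q)=\inf_\xi P_q^{\pi^\varepsilon,\xi}[F_\varphi],\qquad \hat p(q)=\sup_\xi P_q^{\pi^\varepsilon,\xi}[F_\varphi],\qquad \hat p^*(q)=\sup_{\pi,\xi}P_q^{\pi,\xi}[F_\varphi].$$

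Our argument does not need these extrema to be attained.

### 5.2 Correctness

**Lemma 2 (Averaging).** Let $\mathcal I$ be sound, let $x\in X$, and let $\pi_{\mathbf x}$ be any switching strategy. There is a random pair $(\pi,\xi)$, consisting of a strategy and an adversary of $\mathcal I$, such that

$$P_x^{\pi_{\mathbf x}}[z(\omega)\in F]=E\,P_{z(x)}^{\pi,\xi}[F] \tag{7}$$

for every measurable set $F$ of IMDP paths. If $\pi_{\mathbf x}=\pi_0\circ z$ for an IMDP strategy $\pi_0$, then $\pi=\pi_0$ always.

*Proof.* Fix a point $y_q$ in each $q\in Q$, with $y_{z(x)}=x$. Let $T_q^u(\cdot\mid y)$ be $T^u(\cdot\mid y)$ conditioned on $q$, or the point mass at $y_q$ if $T^u(q\mid y)=0$. In both cases,

$$T^u(q\mid y)\;T_q^u(dy'\mid y)=\mathbf 1_q(y')\;T^u(dy'\mid y). \tag{8}$$

Give every finite IMDP path $h$ a point $y_h$ in its last state. One-state paths already have their points. In order of length, draw $y_{huq}$ from $T_q^u(\cdot\mid y_h)$, using fresh randomness. There are countably many draws, so the Ionescu-Tulcea theorem defines their joint law.

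Let $\tilde h$ be $h$ with each state replaced by the point of the prefix ending there, and set

$$\pi(h)=\pi_{\mathbf x}(\tilde h),\qquad \xi(h,u)(q)=T^u(q\mid y_h).$$

By (5), $\xi$ is an adversary. Since $z(\tilde h)=h$, the last claim of the lemma holds.

Now fix $h=q_0u_0\cdots q_k$ with $q_0=z(x)$, and write $\tilde h=y_0u_0\cdots y_k$. Then $y_0=x$, and $(y_1,\dots,y_k)$ has law $\prod_{j<k}T_{q_{j+1}}^{u_j}(dy_{j+1}\mid y_j)$. Let $\chi$ be the indicator that $\pi_{\mathbf x}(y_0u_0\cdots y_j)=u_j$ for all $j<k$. By (3) and then (8),

$$
\begin{aligned}
E\,P_{q_0}^{\pi,\xi}[h]&=E\Big[\chi\prod_{j<k}T^{u_j}(q_{j+1}\mid y_j)\Big]\\
&=\int\chi\prod_{j<k}\mathbf 1_{q_{j+1}}(y_{j+1})\,T^{u_j}(dy_{j+1}\mid y_j)
=P_x^{\pi_{\mathbf x}}\big[z(\omega)\in[h]\big].
\end{aligned}
$$

If $q_0\ne z(x)$, both sides of (7) vanish on $[h]$. So (7) holds for all sets $[h]$. Dynkin's $\pi$–$\lambda$ theorem extends it, along with the measurability of its integrand, to all measurable $F$. ∎

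**Theorem 2 (Correctness; [1, Theorem 2]).** Let $\mathcal I$ be a sound abstraction of Process (1), and let $\varphi$ be an LTL$_f$ formula over the regions of interest. Let $\pi^\varepsilon$ be the robust strategy of Section 5.1, or any other IMDP strategy. For every $x\in X$, the probability $p=P_x^{\pi_{\mathbf x}^\varepsilon}[\omega\models\varphi]$ satisfies

$$p\in\big[\check p(z(x)),\ \hat p(z(x))\big]\qquad\text{and}\qquad |p-p^*(x)|\le\hat p^*(z(x))-\check p(z(x)).$$

*Proof.* Use (4) and Lemma 2 with $F=F_\varphi$. For $\pi_{\mathbf x}^\varepsilon$, the lemma writes $p$ as an average of numbers $P_{z(x)}^{\pi^\varepsilon,\xi}[F_\varphi]$. This gives the first claim. For an arbitrary switching strategy, it writes the satisfaction probability as an average of numbers at most $\hat p^*(z(x))$. Hence

$$\check p(z(x))\le p\le p^*(x)\le\hat p^*(z(x)),$$

which gives the second claim. ∎

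The proof uses only the measurability of $F_\varphi$ and the feasibility of the true one-step distributions. It therefore applies to any measurable property of the stopped cell sequence. It also allows arbitrary sets of distributions, convex or not, in place of intervals.

**Corollary 1.** Let Assumption 1 hold and let $\delta\in(0,1)$. Build $\mathcal I$ from the intervals (6), with $\epsilon_i\ge\beta_{u,i}\sup_{x\in q}\sigma_u(x)$. With $P_D$-probability at least $1-\delta$, the abstraction is sound, and the conclusions of Theorem 2 hold simultaneously for all formulas, IMDP strategies and initial states.

*Proof.* On the event of Lemma 1, Theorem 1 gives (5). Apply Theorem 2. ∎

## 6 Case Studies

Two examples explain why we use (6) and state a confidence level. Put

$$\alpha_i=P[|v^{(i)}|\le\eta_i],\qquad c_i=P_D\Big[\sup_{x\in q}|g_u^{(i)}(x)-\hat g_u^{(i)}(x)|\le\epsilon_i\Big].$$

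Let $\alpha,\alpha',c,c'$ be the products over $i$ of $\alpha_i$, $1-\alpha_i$, $c_i$, $1-c_i$, respectively. The formulas [1, (9)–(10)] read

$$\hat P=\big(\mathbf 1[W\cap q'\ne\emptyset]\,\alpha+\alpha'\big)c+c',\qquad 
\check P=\mathbf 1\big[(f_u+\hat g_u)(q)\cap(X\setminus\underline{q'})=\emptyset\big]\,\alpha c, \tag{9}$$

where $\underline{q'}$ is $q'$ shrunk by $\epsilon+\eta$. The bounds for $q_{\rm out}$ are obtained by complementing those for $X$.

Both examples have one mode, $f=g=0$, $\kappa\equiv1$ and one sample with input in $X$. Thus $\hat g$ is the constant $w_1/(1+\lambda)$. The specification is "the next state lies in the region $r$". Assumption 1 holds in both.

### 6.1 Products of Failure Probabilities

Let $v$ be uniform on $[-1,1]^2$, and let $X=r=[-3,3]^2$ be a single cell. Take $\epsilon=(1,1)$ and $\eta=(\tfrac12,\tfrac12)$. Then $c=1$, $c'=0$ and $\alpha=\alpha'=\tfrac14$.

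Formula (9) gives $\check P(X,u,X)\le\tfrac14$ and $\hat P(X,u,X)=\tfrac12$, so $\hat p=\tfrac12$. The true satisfaction probability is $1$. The failure occurs for every dataset. Its cause is that $\alpha'$ is the probability that *all* noise components are large, whereas the bound needs the probability that *some* component is large.

To repair (9), replace $\alpha'$ by $1-\alpha$ and $c'$ by $1-c$. Also replace $X\setminus\underline{q'}$ by $\mathbb R^n\setminus\underline{q'}$, so that an image outside $X$ does not count as lying in $q'$. For independent noise components, the repaired intervals contain those of (6) with $a=\alpha c$. Theorem 2 then applies to them whenever the regression errors are within the chosen $\epsilon$.

### 6.2 An Unrepresentative Dataset

Let $n=1$ and let $v$ be standard normal. Divide $X=[-10,10]$ into $q=[-10,4)$ and $r=[4,10]$. Take $\epsilon=\eta=1$, so that $\alpha,c>0.68$.

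With positive probability over the data, $\hat g\in(6,8)=\underline r$. Then (9) defines a valid IMDP with $\check p(q)\ge\alpha c>0.46$, with or without the repairs. The true satisfaction probability is $P[4\le v\le10]<10^{-4}$.

Multiplying the transition bounds by the confidence $c$ therefore does not give a guarantee for every dataset. The confidence has to be stated separately, as in Corollary 1 and in earlier data-driven results such as [13].

## 7 Conclusion

For a sound abstraction, the correctness theorem of [1] follows from one identity: the law of the stopped cell sequence is an average of IMDP path laws. The identity holds for every switching strategy, so it yields the satisfaction bounds and the optimality gap together. Learning is needed only to establish soundness, which the intervals of Corollary 1 achieve with confidence $1-\delta$ under Assumption 1.
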